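# Sharp batch-size thresholds for stochastic three-operator splitting on smoothly constrained, strongly convex problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the mini-batch primal-dual algorithm STriPD of Franci and Staudigl for agents with a strongly convex cost, private convex constraint sets and affine coupling constraints. Its convergence proof needs batch sizes with $\sum_k1/N_k<\infty$. We show that the true requirement depends on the smoothness of the data. Let the data be of class $\mathcal C^r$, with a Slater point and a strictly complementary multiplier. Let the noise enter the cost linearly, be nondegenerate and have all moments. Let $N_k$ be nondecreasing, with $N_{k+1}/N_k\to1$ and $N_k/\log k\to\infty$. For $2\le r\le4$, the primal-dual iterates converge almost surely on all such problems if and only if $\sum_kN_k^{-r/2}<\infty$. The same equivalence holds for every $r\ge2$ on problems whose multiplier set has dimension at most one. Necessity is shown by two agents whose decisions converge while their price oscillates forever.

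## I. Introduction

Consider $m$ agents who jointly solve

$$\min_{x=(x_1,\dots,x_m)}f(x)\quad\text{s.t.}\quad x\in C\triangleq C_1\times\dots\times C_m,\quad Lx=b, \tag{1}$$

where $f(x)=\mathbb E[F(x,\xi)]$ is accessible only through sampled gradients. This is the three-operator problem $\min f(x)+g(x)+h(Lx)$ with indicator functions $g$ and $h$. Franci and Staudigl [1] solve it by STriPD, a mini-batch version of the method of [2] that uses constant steps and $N_k$ samples at iteration $k$. Their theorem asserts almost sure (a.s.) convergence of the primal-dual iterates whenever $N_k\to\infty$. Its proof applies the Robbins–Siegmund lemma, which needs $\sum_k1/N_k<\infty$.

We ask how far this condition can be relaxed. Two cases are easy. If the noise can move the decisions along a continuum of minimizers, they may perform a random walk, and summability is unavoidable. If $f$ is strongly convex and the multiplier is unique, vanishing sampling errors suffice (Lemma 3). The case treated here has unique decisions but many multipliers. It occurs, for instance, when a producer and a consumer reach their capacities together, so that a whole interval of prices clears the market. The noise then moves the price along this interval only through the curvature of the constraint sets.

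### A. Main contributions and relation to the literature

We work under Assumptions 1 and 2, summarized in the abstract, and under the step-size condition of [1].

1. If $\sum_kN_k^{-r/2}=\infty$, there is a two-agent $\mathcal C^r$ problem with quadratic costs and Gaussian noise on which the price a.s. fails to converge. One problem works for all admissible steps and initial points (Theorem 2). In particular, $N_k\to\infty$ does not suffice in [1, Theorem 1], even under strong convexity.
2. If $\sum_kN_k^{-r/2}<\infty$, STriPD converges a.s., provided that $r\le4$ or that the multiplier set has dimension at most one (Theorem 1). In these cases, $N_k\sim k^a$ works on all $\mathcal C^r$ problems exactly when $a>2/r$.
3. The improvement can be lost when agents use different batch sizes. If $\sum_k1/N_k=\infty$, two agents with parabolic constraints can destroy convergence by drawing *more* than $N_k$ samples (Proposition 1). So Theorem 1 cannot follow from bounds on the size of the errors alone.

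For $r>4$ and multiplier sets of higher dimension, we prove sufficiency only under an additional geometric condition.

The convergence theorems we know for stochastic splitting with non-unique solutions require the variance injected per iteration to be summable. This includes the quasi-Fejér framework [3], the primal-dual method [4] and the mini-batch methods [5], [6]. The recent papers [7], [8] weaken the oracle assumptions but keep square-summable steps. Mertikopoulos and Staudigl [9] show that slowly vanishing noise suffices for gradient-like flows to approach the solution *set*, and Lemma 3 is a statement of this kind. Kong [10] gives a random-walk counterexample to last-iterate convergence in definable optimization. In our examples, the obstruction is a drift in the multiplier.

That noise induces a drift along a manifold of equilibria is known from Katzenberger [11] and, for stochastic gradient descent, from Li, Wang and Arora [12]. Freezing a slow variable to compute its drift is a classical device [13]. We use the frozen process as the reference point of a Fejér inequality, which controls drifts of arbitrarily high order in $1/N_k$.

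### B. Notation and preliminary results

All spaces are Euclidean. For non-integer $r$, the class $\mathcal C^r$ consists of maps whose derivatives of order $\lfloor r\rfloor$ are locally $(r-\lfloor r\rfloor)$-Hölder. The letters $K,c>0$ and $\rho\in(0,1)$ denote constants that may change from line to line. We use three standard facts.

**Lemma 1.**

- (a) (Hoffman [14].) The distance to the nonempty solution set of a finite system of linear equalities and inequalities is at most a constant times the violation of the system.
- (b) (McDiarmid [15].) If a function $\Theta$ of independent variables changes by at most $c_t$ when its $t$-th argument changes, then $\mathbb P(|\Theta-\mathbb E\Theta|>s)\le2\exp(-2s^2/\sum_tc_t^2)$.
- (c) (Marcinkiewicz–Zygmund [16].) The mean $w$ of $N$ centered i.i.d. vectors with a finite moment of order $p\ge2$ satisfies $\mathbb E\|w\|^p\le KN^{-p/2}$.

## II. Stochastic Primal-Dual Algorithm

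**Assumption 1.** For a real number $r\ge2$:

- (i) Each $C_i$ is closed and convex with $\mathcal C^r$ boundary (intervals and whole spaces are allowed). The map $L$ is onto, and $Lx=b$ at some interior point of $C$.
- (ii) $f$ is $\mathcal C^r$ and strongly convex, and $\nabla f$ is $\beta$-Lipschitz.
- (iii) $F(x,\xi)=f(x)+\langle\xi,\phi(x)\rangle$, where $\phi$ is $\mathcal C^r$ with Lipschitz derivative, and $\xi$ is centered with all moments finite. At the solution $x^*$, the covariance of $\nabla_xF(x^*,\xi)$ is positive definite.
- (iv) Some multiplier is strictly complementary, as defined below.

Surjectivity of $L$ is only a normalization, because the algorithm neither changes nor uses the dual component in $\ker L^*$. Item (iii) allows random quadratic coefficients, so the variance need not be uniformly bounded.

### A. The multiplier set

Translate so that $x^*=0$ and $b=0$. Let $I$ be the set of agents with $0\in\partial C_i$, and let $n_i$ be the outer unit normal there, viewed as a vector of the product space. Near the origin, $C$ is described by

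$$\langle n_i,x\rangle+\psi_i(x)\le0,\qquad i\in I. \tag{2}$$

Here $\psi_i\ge0$ is convex and $\mathcal C^r$, vanishes at $0$, and depends only on the component of $x_i$ orthogonal to $n_i$. We call agent $i$ *curved* if $\nabla^2\psi_i(0)\ne0$.

Let $\Pi$ be the orthogonal projector onto $\{n_i:i\in I\}^\perp$, and set $\mu_i(y)\triangleq-\langle n_i,\nabla f(0)+L^*y\rangle$. The multiplier set is

$$\mathcal Y=\{y:\ \Pi(\nabla f(0)+L^*y)=0,\ \mu_i(y)\ge0\ \forall i\in I\}.$$

By (i), it is a nonempty compact polytope. Item (iv) means that all $\mu_i$ are positive at some point of $\mathcal Y$. Such points then form $\operatorname{relint}\mathcal Y$, and the direction space of $\mathcal Y$ is $V\triangleq\ker(\Pi L^*)$.

Let $P$ be the orthogonal projector onto $V$, and put $a_i\triangleq PLn_i$ and $J\triangleq\{i\in I:a_i\ne0\}$. Since $L^*V$ lies in the span of the orthonormal vectors $n_i$,

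$$PLx=\sum_{i\in J}\langle n_i,x\rangle a_i,\qquad \mu_i(y+e)=\mu_i(y)-\langle a_i,e\rangle\quad(e\in V). \tag{3}$$

In particular, the $a_i$ span $V$.

### B. Stochastic TriPD

The steps $\gamma,\sigma>0$ always satisfy the condition of [1],

$$1/\gamma-\beta/2>\sigma\|L\|^2. \tag{4}$$

> **Algorithm 1** (STriPD [1] for problem (1), with $b=0$).
> Choose $Z_0=(Y_0,X_0)$. At iteration $k$, let $w_k$ be the mean of $N_k$ fresh independent copies of $\xi$, and set
> $$X_{k+1}=\operatorname{Proj}_C\big(X_k-\gamma\nabla_xF(X_k,w_k)-\gamma L^*(Y_k+\sigma LX_k)\big),$$
> $$Y_{k+1}=Y_k+\sigma LX_{k+1}.$$

**Assumption 2.** $N_k$ is nondecreasing, $N_{k+1}/N_k\to1$, and $N_k/\log k\to\infty$.

The last condition makes Gaussian batch errors vanish a.s. With $\eta_k\triangleq1/N_k$, the second condition gives, for any $\theta>1$ and $p>0$,

$$\eta_j^p\le K\theta^{k-j}\eta_k^p\qquad(j\le k). \tag{5}$$

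Write one iteration as $(y^+,x^+)=T(z,w)$ with $z=(y,x)$, and let $\|z\|_S^2\triangleq\sigma^{-1}\|y\|^2+\gamma^{-1}\|x\|^2$. The vector

$$v\triangleq\gamma^{-1}(x-x^+)-\nabla_xF(x,w)-L^*(y+\sigma Lx) \tag{6}$$

is normal to $C$ at $x^+$. For $x^+$ near $0$ this means

$$v=\sum_{i\in I}\lambda_i\big(n_i+\nabla\psi_i(x^+)\big),\qquad\lambda_i=\langle n_i,v\rangle\ge0, \tag{7}$$

with equality in (2) at $x^+$ whenever $\lambda_i>0$. We write $v_k,\lambda_{i,k}$ for these quantities at iteration $k$.

## III. Convergence Analysis

Assumptions 1 and 2 hold throughout this section, which leads to Theorem 1. We begin with the usual TriPD estimate [2], keeping two terms that will be needed later. The symbol $\Delta$ denotes the difference between corresponding quantities at two points $z,z'$.

**Lemma 2.** There is $\kappa>0$ such that, for all sufficiently small $w$ and all $z,z'$,

$$\|T(z,w)-T(z',w)\|_S^2\le\|z-z'\|_S^2-\mathcal E,$$

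where $\mathcal E\triangleq\kappa(\|\Delta x\|^2+\|\Delta x^+\|^2)+2\langle\Delta v,\Delta x^+\rangle$. The last term is nonnegative.

*Proof.* Let $d=\Delta x-\Delta x^+$ and $p=\nabla_xF(x,w)-\nabla_xF(x',w)$. Multiply the difference of the two equations (6) by $2\Delta x^+$ and use $\Delta y^+=\Delta y+\sigma L\Delta x^+$. The decrease of the squared distance equals

$$\gamma^{-1}\|d\|^2-\sigma\|Ld\|^2+\sigma\|L\Delta x\|^2+2\langle p,\Delta x^+\rangle+2\langle\Delta v,\Delta x^+\rangle.$$

Choose $\beta<\beta'<\beta''$ such that (4) holds for $\beta''$. For small $w$, the functions $F(\cdot,w)$ are $\beta'$-smooth and strongly convex with a common modulus. Young's inequality and cocoercivity give

$$2\langle p,\Delta x^+\rangle\ge2(1-\beta'/\beta'')\langle p,\Delta x\rangle-\tfrac{\beta''}2\|d\|^2.$$

Hence the first four terms sum to at least $c(\|d\|^2+\|\Delta x\|^2)$. The fifth is nonnegative by monotonicity of the normal cone. ∎

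**Lemma 3.** Along any sequence $w_k\to0$, we have $X_k\to0$, $\operatorname{dist}(Y_k,\mathcal Y)\to0$, $Y_{k+1}-Y_k\to0$ and $\lambda_{i,k}=\mu_i(Y_k)+o(1)$. If $\sum_k\|w_k\|^p<\infty$ for some $p\ge1$, then $\sum_k\|X_k\|^p<\infty$.

*Proof.* Let $d(z)$ be the $S$-distance to $\mathcal Y\times\{0\}$, whose points are fixed by $T(\cdot,0)$. If $w=0$ and $d(z)\le R$ with $R$ small, then (6) and (7) give

$$\Big\|\nabla f(0)+L^*y+\sum_i\lambda_in_i\Big\|\le K(\|x\|+\|x^+\|).$$

By Lemma 1(a), $d(z)\le K(\|x\|+\|x^+\|)$. Lemma 2 then yields $d(T(z,0))\le\rho\,d(z)$, and so $d(T(z,w))\le\rho\,d(z)+K\|w\|$.

If $d(z)>R$, apply this bound at the point with $d=R$ on the segment from $z$ to its projection, and use the nonexpansiveness of $T(\cdot,w)$. In both cases, for small $w$,

$$d(T(z,w))\le d(z)-(1-\rho)\min\{d(z),R\}+K\|w\|.$$

Thus $d(Z_{k+1})\le\rho\,d(Z_k)+K\|w_k\|$ for all large $k$. The claims follow from this recursion, (6) and (7). ∎

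It remains to control the motion along $\mathcal Y$. For the rest of the section, assume

$$\sum_k\eta_k^{r/2}<\infty. \tag{8}$$

Then $\eta_k=O(k^{-2/r})$ by monotonicity, and $\sum_k\|w_k\|^r<\infty$ a.s. by Lemma 1(c). Lemma 3 settles the case $V=\{0\}$, so assume $V\ne\{0\}$.

Let $q$ be the least degree of a nonzero term in the Taylor polynomials of order $\lfloor r\rfloor$ of the functions $\psi_i$, $i\in J$. Let $J_0\subset J$ contain the agents attaining this degree. If all these polynomials vanish, put $q=r$ and $J_0=\emptyset$. In either case $\nabla\psi_i(x)=O(\|x\|^{q-1})$ for $i\in J$. Define

$$\tau_k\triangleq\eta_k^{q-1},\qquad\tau(k,l)\triangleq\sum_{j=k}^{l-1}\tau_j,\qquad e_k\triangleq\eta_k^{1/2-1/(4q)},$$

so that $e_k^{2q}=\eta_k^{1/2}\tau_k$. Set $\tilde w_k=w_k\mathbf 1\{\|w_k\|\le e_k\}$. By Lemma 1(c), $\mathbb P(\tilde w_k\ne w_k)=O(\eta_k^p)$ for every $p$. Hence a.s. $\tilde w_k=w_k$ for all large $k$.

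### A. A process with a frozen multiplier

Fix $y^\circ\in\operatorname{relint}\mathcal Y$. Start from $\tilde Z_{k_0}=(y^\circ,0)$ at a large deterministic time $k_0$, and cancel every dual move along $V$:

$$\tilde Z_{k+1}=T(\tilde Z_k,\tilde w_k)-(\sigma\delta_k,0),\qquad\delta_k\triangleq PL\tilde X_{k+1}. \tag{9}$$

The dual component of $\zeta_k\triangleq\tilde Z_k-(y^\circ,0)$ lies in $V^\perp$. On this subspace, write (9) as $\zeta_{k+1}=\tilde T(\zeta_k,\tilde w_k)$.

Near $(\zeta,w)=0$, all $\lambda_i$ are positive, so (2) holds with equality. The implicit function theorem, applied to these equalities and to (6)–(7), shows that $\tilde T$ is $\mathcal C^{r-1}$ there. Its linear part $A\zeta+A'w$, for $\zeta=(p,x)$, is

$$x^+=B\big(x-\gamma\nabla^2f(0)x-\gamma L^*(p+\sigma Lx)-\gamma\phi'(0)^*w\big),\qquad p^+=p+\sigma(\mathrm{Id}-P)Lx^+,$$

where

$$B\triangleq\Big(\mathrm{Id}+\gamma\sum_{i\in I}\mu_i(y^\circ)\nabla^2\psi_i(0)\Big)^{-1}\Pi. \tag{10}$$

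These matrices are defined and continuous for all $y^\circ\in\mathcal Y$. Since the matrices $\mu_i(y^\circ)\nabla^2\psi_i(0)$ are positive semidefinite, the computation of Lemma 2 applies to the linear map and gives

$$\|A\zeta\|_S^2\le\|\zeta\|_S^2-\kappa(\|x\|^2+\|x^+\|^2).$$

If $x=x^+=0$, then $\Pi L^*p=0$, so $p\in V\cap V^\perp=\{0\}$. Therefore $\|A\|_S<1$, and $\tilde T(\cdot,w)$ is a contraction near the origin for small $w$. For large $k_0$, induction gives $\|\zeta_k\|\le K\sum_{j<k}\rho^{k-j}\|\tilde w_j\|$. By (5),

$$\|\zeta_k\|\le Ke_k,\qquad\mathbb E\|\zeta_k\|^p=O(\eta_k^{p/2})\quad\text{for every }p>0. \tag{11}$$

By (2) and (3), $\delta_k=\Psi(\tilde X_{k+1})$ with $\Psi\triangleq-\sum_{i\in J}\psi_i\,a_i$. We also need

$$\nu_{i,k}\triangleq\nabla\psi_i(\tilde X_{k+1}),\qquad U_k\triangleq\sum_{i\in J}\|\nu_{i,k}\|^2,\qquad D_k\triangleq\min_{i\in J_0}\|\nu_{i,k}-\nu_{i,k-1}\|^2,$$

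with $D_k=0$ if $J_0=\emptyset$. By (11), $\mathbb EU_k=O(\tau_k)$.

**Lemma 4.**

- (a) There is a $V$-valued rational function $\mathcal R$ such that $\sum_k\|\mathbb E\delta_k-\mathcal R(\eta_k)\|<\infty$.
- (b) $\mathbb E\delta_k=\eta_k(G(y^\circ)+o(1))$ for a continuous map $G:\mathcal Y\to V$. The vector $G(y)$ lies in the span of the $a_i$ of the curved agents in $J$, and depends on $y$ only through their $\mu_i(y)$.
- (c) If $J_0\ne\emptyset$, then $\mathbb ED_k\ge c_0\tau_k$ for large $k$, where $c_0>0$ is independent of $y^\circ$.

*Proof.* (a) Replace $\tilde T$ by its Taylor polynomial of order $\lfloor r\rfloor-1$. The resulting process $\zeta_k^0$ also satisfies (11). By contraction, it differs from $\zeta_k$ by $O(\eta_k^{(r-1)/2})$ in $L^2$. Since $\Psi'(x)=O(\|x\|)$, this changes $\mathbb E\delta_k$ by $O(\eta_k^{r/2})$. Replacing $\Psi$ by its Taylor polynomial of order $\lfloor r\rfloor$ causes an error of the same order. Up to summable terms, $\mathbb E\delta_k$ is thus a fixed linear function of $\mathbf m_{k+1}$, where $\mathbf m_k$ lists the moments of $\zeta^0_k$ of degrees $1,\dots,\lfloor r\rfloor$.

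Every moment of $w_k$ of positive degree is a polynomial in $\eta_k$ without constant term. Truncation changes it by $O(\eta_k^p)$ for every $p$. By independence of $\tilde w_k$ and $\zeta_k^0$, and by (11) for the moments of higher degree,

$$\mathbf m_{k+1}=\mathbf A(\eta_k)\mathbf m_k+\mathbf b(\eta_k)+O(\eta_k^{r/2}),$$

with $\mathbf A,\mathbf b$ polynomial. The matrix $\mathbf A(0)$ is block triangular, and its diagonal blocks are symmetric tensor powers of $A$. Hence $\|\mathbf A(\eta)\|\le\rho$ in a suitable norm for small $\eta$. The function $\bar{\mathbf m}=(\mathrm{Id}-\mathbf A)^{-1}\mathbf b$ is rational and Lipschitz near $0$, and

$$\|\mathbf m_{k+1}-\bar{\mathbf m}(\eta_k)\|\le\rho\|\mathbf m_k-\bar{\mathbf m}(\eta_{k-1})\|+K(\eta_{k-1}-\eta_k)+K\eta_k^{r/2}.$$

The last two terms are summable, which proves (a).

(b) Linearizing $\tilde T$ and using (11), we obtain

$$\zeta_{k+1}=\sum_{j=k_0}^kA^{k-j}A'w_j+o(\eta_k^{1/2})\quad\text{in }L^2. \tag{12}$$

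Let $\Xi(y^\circ)$ be the primal block of $\sum_{l\ge0}A^lA'\operatorname{Cov}(\xi)(A^lA')^*$. By Assumption 2 and dominated convergence, the expansion holds with

$$G(y)=-\tfrac12\sum_{i\in J}\operatorname{tr}\big(\nabla^2\psi_i(0)\,\Xi(y)\big)\,a_i.$$

The other claims follow from (10), because $\mu_i$ is constant on $\mathcal Y$ for $i\notin J$.

(c) The vectors $\chi_k=\eta_k^{-1/2}\phi'(0)^*w_k$ converge in law to a nondegenerate Gaussian. Fix a norm on polynomial maps of degree at most $q-1$. There is $\epsilon>0$ such that

$$\mathbb P\big(\|\pi(\chi_k)\|\le\epsilon\|\pi\|\big)\le1/(2m)$$

for all such $\pi\ne0$ and all large $k$. Otherwise, by compactness of the unit sphere, a nonzero polynomial map would vanish with positive Gaussian probability.

For $i\in J_0$, let $p_i$ be the Taylor term of $\psi_i$ of degree $q$. By (12),

$$\tau_k^{-1/2}(\nu_{i,k}-\nu_{i,k-1})=\nabla p_i(\alpha_k-\gamma B\chi_k)-\alpha'_{i,k}+o(1)$$

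in probability, where $\alpha_k,\alpha'_{i,k}$ depend only on earlier batches. As a polynomial in $\chi_k$, the main term has top-degree part $\nabla p_i(-\gamma B\chi_k)$. This part is nonzero, because $B$ and $\Pi$ have the same range and $p_i=p_i\circ\Pi$. Its norm is bounded below on the compact set $\mathcal Y$. Conditioning on the past and taking a union bound over $J_0$ gives $\mathbb P(D_k\ge c\tau_k)\ge1/4$ for large $k$, with $c$ independent of $y^\circ$. ∎

**Lemma 5.** Let $\theta_k$ be $U_k$, $D_k$ or a coordinate of $\delta_k$. Almost surely,

$$\lim_{k\to\infty}\ \sup_{l>k}\ \tau(k,l)^{-1/2}\Big|\sum_{j=k}^{l-1}(\theta_j-\mathbb E\theta_j)\Big|=0.$$

*Proof.* On the ball given by (11), $\theta_j$ is a $Ke_j^{q-1}$-Lipschitz function of $(\zeta_j,\zeta_{j+1})$. By contraction and (5), changing $\tilde w_t$ for one $t\le j$ changes $\theta_j$ by at most $K\rho^{j-t}e_j^q$. By Young's convolution inequality, the bounded-difference constants of $\sum_{j=k}^{l-1}\theta_j$ satisfy

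$$\sum_tc_t^2\le K\sum_{j=k}^{l-1}e_j^{2q}\le K\eta_k^{1/2}\tau(k,l).$$

Let $2^n\le k<l\le2^{n+1}$. By Lemma 1(b), the centered sum exceeds $\eta_{2^n}^{1/8}\tau(k,l)^{1/2}$ in absolute value with probability at most $2\exp(-c\eta_{2^n}^{-1/4})$. There are at most $4^n$ such pairs, and $\eta_{2^n}=O(2^{-2n/r})$. By Borel–Cantelli, only finitely many of these events occur. Splitting a general interval at the powers of two bounds the supremum by $\sum_{n\ge\lfloor\log_2k\rfloor}\eta_{2^n}^{1/8}$, which tends to zero. ∎

### B. Comparison with the algorithm

The next inequality shows that the sampling noise creates a restoring force of order $\tau_k$, which dominates its own fluctuations. Define

$$\omega(y)\triangleq\sum_{i\in J_0}\big(\mu_i(y)-\mu_i(y^\circ)\big)^2.$$

**Lemma 6.** There is $c_1>0$, independent of $y^\circ$, with the following property. Almost surely there are $\varepsilon_k\downarrow0$ such that, for all large $k$ and all $l>k$,

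$$\begin{aligned}\|Y_l-y^\circ\|^2-\|Y_k-y^\circ\|^2\le{}&2\sigma\sum_{j=k}^{l-1}\Big(\langle Y_j-y^\circ,\mathbb E\delta_j\rangle+\varepsilon_k\|\mathbb E\delta_j\|\Big)\\&-c_1\tau(k,l)\min_{k\le j\le l}\omega(Y_j)+\varepsilon_k\big(1+\tau(k,l)\big).\end{aligned}\tag{13}$$

*Proof.* Every interval splits into at most $1+\tau(k,l)$ intervals on which the $\tau_j$ sum to at most $2$. We may therefore assume $\tau(k,l)\le2$. Unless indicated, sums run over $k\le j<l$, and $o(1)$ is uniform in $l$. Lemma 5 gives $\sum U_j=O(1)$.

Let $\mathcal E_j$ be the quantity of Lemma 2 for the pair $Z_j,\tilde Z_j$, and let $\Delta_j=X_j-\tilde X_j$. Since $\tilde Y_{j+1}-y^\circ$ is orthogonal to $\delta_j$, Lemma 2 and (9) yield

$$\|Z_{j+1}-\tilde Z_{j+1}\|_S^2\le\|Z_j-\tilde Z_j\|_S^2-\mathcal E_j+2\langle Y_{j+1}-y^\circ,\delta_j\rangle.$$

Summing, and using $X_j\to0$ and $\zeta_j\to0$, we get

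$$\sigma^{-1}\big(\|Y_l-y^\circ\|^2-\|Y_k-y^\circ\|^2\big)\le-\sum\mathcal E_j+2\sum\langle Y_{j+1}-y^\circ,\delta_j\rangle+o(1). \tag{14}$$

*Step 1: replacing $\delta_j$ by its mean.* The vector $n_i+\nu_{i,j}$ is normal to $C$ at $\tilde X_{j+1}$, so $s_{i,j}\triangleq-\langle n_i+\nu_{i,j},\Delta_{j+1}\rangle\ge0$. Also $\langle v_j,\Delta_{j+1}\rangle\ge0$. Hence $\mathcal E_j\ge2\sum_{i\in I}\tilde\lambda_{i,j}s_{i,j}$, where $\tilde\lambda_{i,j}\to\mu_i(y^\circ)>0$. Since $|\langle n_i,\Delta_{j+1}\rangle|\le s_{i,j}+\|\nu_{i,j}\|\|\Delta_{j+1}\|$, equation (3) gives

$$\|PL\Delta_{j+1}\|\le K(\mathcal E_j+U_j). \tag{15}$$

Put $M_j=\sum_{t=k}^{j-1}(\delta_t-\mathbb E\delta_t)\in V$. By Lemma 5, $M_j=o(1)$. Summation by parts gives

$$\sum\langle Y_{j+1}-y^\circ,\delta_j-\mathbb E\delta_j\rangle=\langle Y_l-y^\circ,M_l\rangle-\sigma\sum\big\langle PL\Delta_{j+1}+(M_{j+1}-M_j)+\mathbb E\delta_j,\ M_j\big\rangle.$$

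Moreover,

$$-\sum\langle M_{j+1}-M_j,M_j\rangle\le\tfrac12\sum\|M_{j+1}-M_j\|^2\le K\sum e_j^{2q}=o(1).$$

Together with (15), this shows

$$\sum\langle Y_{j+1}-y^\circ,\delta_j-\mathbb E\delta_j\rangle\le o(1)\Big(1+\sum\mathcal E_j+\sum\|\mathbb E\delta_j\|\Big). \tag{16}$$

*Step 2: bounding the dissipation from below.* Apply $\Pi$ to (6)–(7) for both processes and subtract:

$$\sum_{i\in I}(\lambda_{i,j}-\tilde\lambda_{i,j})\nu_{i,j}=-\Pi L^*(Y_j-\tilde Y_j)+O(\|\Delta_j\|+\|\Delta_{j+1}\|).$$

From time $j-1$ to time $j$, the vector $Y-\tilde Y$ changes by $\sigma L\Delta_j+\sigma\delta_{j-1}$, and $\Pi L^*\delta_{j-1}=0$. Subtract the identities at these two times and take the block of agent $i\in J_0$. At both times, $\lambda_i-\tilde\lambda_i$ equals $\mu_i(Y_j)-\mu_i(y^\circ)+o(1)$ by Lemma 3. Squaring and summing over $J_0$, we obtain

$$\omega(Y_j)D_j\le K(\mathcal E_{j-1}+\mathcal E_j)+o(1)(U_{j-1}+U_j).$$

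Here $K$ involves only the steps, $\kappa$, Lipschitz constants of the data and an upper bound for the $\mu_i$ on $\mathcal Y$. It is therefore independent of $y^\circ$. Summing over $k<j<l$ and using Lemmas 4(c) and 5 gives

$$\sum\mathcal E_j\ge c\,\tau(k,l)\min_{k\le j\le l}\omega(Y_j)-o(1), \tag{17}$$

with $c$ independent of $y^\circ$.

Insert (16) into (14). For large $k$, at least half of $\sum\mathcal E_j$ remains, and we bound it by (17). Since $Y_{j+1}-Y_j\to0$, (13) follows. ∎

**Theorem 1.** Let Assumptions 1 and 2 and condition (4) hold, and let $\sum_kN_k^{-r/2}<\infty$. Suppose that one of the following holds:

- (a) $\dim\mathcal Y\le1$;
- (b) every agent $i\in J$ is either curved or satisfies $\psi_i(x)=O(\|x\|^r)$.

Then $Z_k$ converges a.s. to a primal-dual solution. Condition (b) is automatic when $r\le4$.

*Proof.* We work on the event of probability one on which Lemma 3 applies and Lemma 6 holds for every $y^\circ$ in a fixed countable dense subset $\mathcal D$ of $\operatorname{relint}\mathcal Y$.

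*Case (a).* Suppose that $Y_k$ does not converge. Choose $y^\circ\in\mathcal D$ strictly between two cluster points. A real rational function does not change sign on a small interval $(0,\eta)$. By Lemma 4(a), we can therefore choose a unit vector $e$ spanning $V$ such that

$$\sum_j\max\{0,\langle e,\mathbb E\delta_j\rangle\}<\infty.$$

Put $s_j=\langle e,Y_j-y^\circ\rangle$ and choose $0<2\theta<\limsup s_j$. Since $\liminf s_j<0$ and the increments vanish, there are arbitrarily late $k<l$ with $s_k=\theta+o(1)$, $s_l\ge2\theta$ and $s_j\ge\theta$ on $[k,l]$.

On these intervals, the left side of (13) is at least $3\theta^2-o(1)$. Once $\varepsilon_k<\theta$, each summand on the right is at most $K\max\{0,\langle e,\mathbb E\delta_j\rangle\}$, so the sum is at most $o(1)$. If $J_0\ne\emptyset$, then $\omega(Y_j)\ge c\theta^2$ by (3), and the negative term absorbs $\varepsilon_k\tau(k,l)$. If $J_0=\emptyset$, then $\tau_j=\eta_j^{r-1}\le\eta_j^{r/2}$ is summable, so $\tau(k,l)\to0$. In both cases the right side is at most $o(1)$, a contradiction.

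*Case (b).* Let $J'$ be the set of curved agents in $J$ if $\sum_k\eta_k=\infty$, and let $J'=\emptyset$ otherwise. Lemma 3, with $p=r$ or $p=2$ respectively, gives a.s.

$$\sum_k\psi_i(X_k)<\infty\qquad(i\in J\setminus J'). \tag{18}$$

We first show that $\mu_i(Y_k)$ converges for $i\in J'$. If $J'\ne\emptyset$, then $q=2$, $J_0=J'$ and $\tau_k=\eta_k$. By Brouwer's theorem, the map $y\mapsto\operatorname{Proj}_{\mathcal Y}(y+G(y))$ has a fixed point $\bar y$. Put

$$\mathcal Y'=\{y\in\mathcal Y:\mu_i(y)=\mu_i(\bar y)\ \forall i\in J'\}.$$

By Lemma 4(b) and (3), for $y'\in\mathcal Y'$ and $y\in\mathcal Y$,

$$\langle y-y',G(y')\rangle=\langle y-\bar y,G(\bar y)\rangle\le0.$$

Let $d_k=\operatorname{dist}(Y_k,\mathcal Y')^2$ and fix $\varepsilon\in(0,1)$. Choose a finite subset of $\mathcal D$ containing, for each $y'\in\mathcal Y'$, a point $y^\circ$ with $\|y^\circ-y'\|+\|G(y^\circ)-G(y')\|\le\varepsilon$. Apply (13) at the point associated with the projection $y'$ of $Y_k$ onto $\mathcal Y'$. For large $k$, each summand is at most $K\varepsilon\eta_j$, and $\omega(Y_j)\ge cd_j-K\varepsilon$ by Lemma 1(a). Thus, for all large $k$ and all $l>k$,

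$$d_l-d_k\le-c\,\tau(k,l)\min_{k\le j\le l}d_j+K\varepsilon\big(1+\tau(k,l)\big),$$

with $c,K$ independent of $\varepsilon$. Letting $l\to\infty$ and then $\varepsilon\to0$ shows that $\liminf d_k=0$. As in case (a), the inequality also excludes late upcrossings of any interval $[\theta,2\theta]$ with $\theta>0$. Hence $d_k\to0$.

Now choose a cluster point $\hat y$ for which $J_+=\{i\in J:\mu_i(\hat y)>0\}$ has the largest cardinality. Define

$$W=\{e\in V:\langle a_i,e\rangle=0\ \ \forall i\in J'\cup(J\setminus J_+)\}.$$

Take a small closed ball $\mathcal B$ centered at $\hat y$ on which $\mu_i>0$ for all $i\in J_+$. By maximality, every cluster point in $\mathcal B$ has $\mu_i=0$ for $i\in J\setminus J_+$. It also agrees with $\hat y$ in $\mu_i$ for $i\in J'$, so it lies in $\hat y+W$.

For large $j$ with $Y_j\in\mathcal B$, Lemma 3 gives $\lambda_{i,j}>0$ for $i\in J_+$. With $P_W$ the orthogonal projector onto $W$, equations (2) and (3) yield

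$$P_W(Y_{j+1}-Y_j)=-\sigma\sum_{i\in J_+\setminus J'}\psi_i(X_{j+1})P_Wa_i.$$

These increments are absolutely summable by (18).

If $Y_k\not\to\hat y$, shrink $\mathcal B$ so that the sequence leaves it infinitely often. Take times $k_n$ with $Y_{k_n}\to\hat y$, and let $l_n$ be the next exit times from $\mathcal B$. A subsequence of $Y_{l_n}$ converges to some $y'\in\partial\mathcal B$, and summability gives $P_W(y'-\hat y)=0$. But $y'-\hat y$ is a nonzero vector of $W$, a contradiction.

Finally, let $r\le4$ and $\nabla^2\psi_i(0)=0$. If $r\ge3$, the cubic Taylor term of $\psi_i$ is odd, so it vanishes because $\psi_i\ge0$. In all cases Taylor's theorem gives $\psi_i(x)=O(\|x\|^r)$. ∎

## IV. Lower Bounds in Distributed Optimization

When $F$ is separable and each row of $L$ couples two neighbors, Algorithm 1 needs only local communication. Our lower bounds use a network with a single edge.

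Agent $i\in\{1,2\}$ controls $x_i=(u_i,t_i)\in\mathbb R^2$. Let $\psi_i:\mathbb R\to\mathbb R$ be even and $\mathcal C^r$, with $\psi_i(0)=0$ and $0\le\psi_i''\le1$. Set

$$F(x,\xi)=\tfrac12\sum_{i=1}^2\big(u_i^2+(t_i+1)^2\big)-\langle\xi,x\rangle,\qquad C_i=\{t_i\ge\psi_i(u_i)\},\qquad Lx=t_1-t_2, \tag{19}$$

with $b=0$ and $\xi$ standard Gaussian in $\mathbb R^4$. The solution is $x^*=0$, with $\mu_1(y)=1+y$, $\mu_2(y)=1-y$ and $\mathcal Y=[-1,1]$. Assumption 1 holds, as do the assumptions of [1] on the problem and the oracle.

Write $w_{i,k}$ for the $u_i$-coordinate of $w_k$, and $i'$ for the agent other than $i$. Equations (6) and (7) give

$$u_{i,k+1}+\gamma\lambda_{i,k}\psi_i'(u_{i,k+1})=(1-\gamma)u_{i,k}+\gamma w_{i,k}.$$

Condition (4) implies $|1-\gamma|<1$. Since $\psi_i'(u)$ lies between $0$ and $u$,

$$|u_{i,k+1}|\le|1-\gamma||u_{i,k}|+\gamma|w_{i,k}|. \tag{20}$$

If $w_k\to0$, then $\lambda_{i,k}\le3$ eventually by Lemma 3. Hence, for large $k$,

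$$\max\{|u_{i,k}|,|u_{i,k+1}|\}\ge c\,|w_{i,k}|. \tag{21}$$

**Lemma 7.** Suppose that $w_k\to0$ and that, for both $i=1$ and $i=2$, the sums

$$\sum_{k\in\mathcal I}\big(\psi_i(u_{i,k+1})-\psi_{i'}(u_{i',k+1})\big) \tag{22}$$

over finite intervals $\mathcal I$ are unbounded above. Then $X_k\to0$, and the set of cluster points of $Y_k$ is $[-1,1]$.

*Proof.* By Lemma 3, $X_k\to0$ and $Y_k$ approaches $[-1,1]$. If $\limsup Y_k<1$, then $\lambda_{2,k}>0$ eventually, so $t_{2,k+1}=\psi_2(u_{2,k+1})$. Therefore

$$Y_{k+1}-Y_k\ge\sigma\big(\psi_1(u_{1,k+1})-\psi_2(u_{2,k+1})\big)$$

for large $k$, which contradicts the boundedness of $Y_k$. So $\limsup Y_k=1$, and by symmetry $\liminf Y_k=-1$. The increments vanish, so every intermediate point is a cluster point. ∎

We now let the two boundaries bend at alternating scales. As the noise decreases, it acts mainly on one boundary at a time.

**Theorem 2.** Let Assumption 2 hold, let $r\ge2$, and suppose that $\sum_kN_k^{-r/2}=\infty$. There are $\psi_1,\psi_2\in\mathcal C^r$ with the following property. On problem (19), for every initial point and all steps satisfying (4), almost surely $X_k\to0$ and every point of $[-1,1]$ is a cluster point of $Y_k$. If the series diverges for every $r$, one can take $\psi_1,\psi_2\in\mathcal C^\infty$.

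*Proof.* For $n\ge2$ put $r_n=r$, or $r_n=n$ for the last assertion. Fix a smooth $\vartheta:[0,\infty)\to[0,1]$ equal to $0$ on $[0,\frac12]$ and to $1$ on $[1,\infty)$. We will choose scales with $\bar s_2=\frac14$ and $0<4\bar s_{n+1}<\underline s_n<\bar s_n$. Define $H_n$ by $H_n(0)=H_n'(0)=0$ and

$$H_n''(u)=\frac{|u|^{r_n-2}}n\,\vartheta\Big(\frac{|u|}{\underline s_n}\Big)\Big(1-\vartheta\Big(\frac{|u|}{2\bar s_n}\Big)\Big).$$

Let $\psi_i$ be the sum of the $H_n$ with $n\equiv i\pmod 2$.

The functions $H_n''$ have disjoint supports in $[-\frac12,\frac12]$, so $0\le\psi_i''\le1$. The $j$-th derivative of $H_n''$ is bounded by $K_jn^{-1}r_n^j|u|^{r_n-2-j}$. If $r_n=r$, the $j$-th derivative of $\psi_i''$ is therefore $o(|u|^{r-2-j})$ at the origin for every $j$, which gives $\psi_i\in\mathcal C^r$. If $r_n=n$, all derivatives tend to zero at the origin, which gives $\psi_i\in\mathcal C^\infty$.

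For $n\equiv i\pmod2$, define

$$\bar u_{n,k}=n(1-1/n)^k+n\sum_{j\le k}(1-1/n)^{k-j}|w_{i',j}|.$$

By (5), $\mathbb E\bar u_{n,k}^p=O(\eta_k^{p/2})$ for fixed $n,p$. We choose the scales and successive finite intervals $\mathcal I_n$ so that, with probability at least $1-1/n$,

$$\sum_{k\in\mathcal I_n}H_n(w_{i,k}/n)\ge n,\qquad\sum_{k\in\mathcal I_n}\sum_{l\ne n}H_l(\bar u_{n,k})\le1. \tag{23}$$

Suppose that $\bar s_n$ and the $H_l$ with $l<n$ are fixed. Put $h_n(u)=|u|^{r_n}/(nr_n(r_n-1))$. The mean of $h_n(w_{i,k}/n)$ is a constant multiple of $\eta_k^{r_n/2}$. By divergence, there are arbitrarily late intervals $\mathcal I_n$ on which these means sum to a number in $[2n,3n]$. As the interval moves to infinity, $\sum_{k\in\mathcal I_n}\eta_k^{r_n/2+1}\to0$. Up to constants fixed at this stage, that sum bounds each of the following:

- the variance of $\sum_{k\in\mathcal I_n}h_n(w_{i,k}/n)$, because $r_n\ge2$;
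- the probability that $|w_{i,k}|>\bar s_n$ for some $k\in\mathcal I_n$, by Markov's inequality;
- the mean of $\sum_{k\in\mathcal I_n}\sum_{l<n}H_l(\bar u_{n,k})$, because $\sum_{l<n}H_l$ vanishes near $0$ and grows at most linearly, and so is at most $K|u|^{r_n+2}$.

Fix $\mathcal I_n$ so late that all three are sufficiently small. As $\underline s_n\to0$, $H_n\to h_n$ uniformly on $[-\bar s_n,\bar s_n]$. A small $\underline s_n$ thus secures the first inequality in (23). Finally, $\sum_{l>n}H_l(u)\le2\bar s_{n+1}|u|$ whatever the later choices are. A small $\bar s_{n+1}$ thus secures the second inequality. No choice depends on the steps or on the initial point.

The probabilities of (23) tend to one. So a.s. (23) holds for infinitely many $n$ of each parity. Also $w_k\to0$ a.s. by Assumption 2. Now fix the steps and the initial point. For large $n$ and $k\in\mathcal I_n$, inequalities (20) and (21) give

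$$|u_{i',k+1}|\le\bar u_{n,k},\qquad\psi_i(u_{i,k})+\psi_i(u_{i,k+1})\ge H_n(w_{i,k}/n).$$

Whenever (23) holds, the sum (22) over $\mathcal I_n$ is thus at least $n/2-1-o(1)$. Lemma 7 completes the proof. ∎

**Corollary 1.** Let Assumption 2 hold, and consider problems satisfying Assumption 1, with steps satisfying (4).

- (a) For $2\le r\le4$, STriPD converges a.s. on all $\mathcal C^r$ problems if and only if $\sum_kN_k^{-r/2}<\infty$.
- (b) For every $r\ge2$, the same equivalence holds on the problems with $\dim\mathcal Y\le1$.
- (c) STriPD converges a.s. on all $\mathcal C^\infty$ problems with $\dim\mathcal Y\le1$ if and only if $\liminf_k\log N_k/\log k>0$.

*Proof.* Combine Theorems 1 and 2. For nondecreasing $N_k$, the condition in (c) says exactly that (8) holds for some $r$. ∎

The next result shows that the common batch size in Theorem 1 cannot be replaced by a common lower bound.

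**Proposition 1.** Let Assumption 2 hold and $\sum_k1/N_k=\infty$. Take $\psi_1(u)=\psi_2(u)=u^2/2$ in (19). There are nondecreasing sequences $N_k^1,N_k^2\ge N_k$ such that, if agent $i$ estimates its own gradient from $N_k^i$ samples, the conclusion of Lemma 7 holds a.s. for all steps satisfying (4).

*Proof.* Choose successive intervals $\mathcal I_n$ with $\sum_{k\in\mathcal I_n}\eta_k\ge n$, and start $\mathcal I_{n+1}$ only after $N_k\ge n|\mathcal I_n|$. For $n\equiv i\pmod2$, require agent $i'$ to use at least $n|\mathcal I_n|$ samples from the start of $\mathcal I_n$ onward. Let $N_k^1,N_k^2\ge N_k$ be the smallest sequences meeting these requirements. They are nondecreasing, and $N_k^i=N_k$ on $\mathcal I_n$.

The sum $\sum_{k\in\mathcal I_n}w_{i,k}^2$ has mean at least $n$ and variance at most twice its mean, so it tends to infinity in probability. The sum $\sum_{k\in\mathcal I_n}w_{i',k}^2$ has mean at most $1/n$. We still have $w_k\to0$ a.s., and hence $X_k\to0$. By (20), (21) and Young's convolution inequality, the sums (22) over $\mathcal I_n$ tend to infinity in probability. They are therefore a.s. unbounded along each parity, and Lemma 7 applies. ∎

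## V. Example

Dispatch problems such as the one in [1] have a single balance constraint, so $\dim\mathcal Y\le1$ automatically. For an instance with many prices, let a producer and a consumer have active and reactive powers $x_i=(p_i,q_i)$, with equal ratings $p_i^2+q_i^2\le1$. Impose $p_2-p_1=0$, let

$$f(x)=\tfrac12(p_1^2+q_1^2)+\tfrac12\big((p_2-3)^2+q_2^2\big),$$

and add standard Gaussian noise to the gradient. The solution is $x_1=x_2=(1,0)$, with $\mu_1(y)=y-1$ and $\mu_2(y)=2-y$. Every price in $[1,2]$ is optimal, and Assumption 1 holds for all $r$.

By Theorem 1, the decisions and the price converge a.s. for $N_k=\lceil(k+1)^a\rceil$ with any $a>0$. The first $k$ iterations then use $O(k^{1+a})$ samples. In contrast, by the Cauchy–Schwarz inequality, under $\sum_k1/N_k<\infty$ their number grows faster than $k^2$.

## VI. Conclusions

The condition $\sum_k1/N_k<\infty$ cannot be removed from the general convergence theorem for STriPD, even for two agents with strongly convex quadratic costs. Under Assumptions 1 and 2, the exact condition for $\mathcal C^r$ data is $\sum_kN_k^{-r/2}<\infty$, provided that $r\le4$ or that the multiplier set has dimension at most one. For $r>4$ and multiplier sets of higher dimension, this condition remains necessary. We have not determined whether it is sufficient there without hypothesis (b) of Theorem 1.
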